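\documentclass[12pt,reqno]{amsart}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\be{\begin{equation}}
\newcommand\ee{\end{equation}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wmu}{\widetilde{\mu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title{Structured Matrix Ensembles with Prescribed Limiting Spectral Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a structured ensemble, each entry of an $N\times N$ real symmetric matrix is one of a list of independent, identically distributed random variables with mean 0, variance 1 and finite moments. Beckwith, Luo, Miller, Shen and Triantafillou studied the effect of random signs on such ensembles, assuming that each variable occurs $o(N)$ times per row and that the rescaled spectral measures converge. We determine which weak limits these assumptions allow. Every symmetric probability measure of variance at most 1 occurs. Either the number of variables or the number of repetitions per row may be taken to grow arbitrarily slowly. No other measure occurs if the distribution of the entries is even, or if there are $o(\sqrt N)$ repetitions per row, and the scale $\sqrt N$ is sharp.

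The proof is a construction. Hadamard matrices and anticommuting matrices give the desired spectrum when entries may carry minus signs, and quadratic Gauss sums then remove the signs. For even entry distributions we deduce the exact set of limits of the signed ensembles, along with optimal bounds for their support and their density at the origin. In particular, if each sign is positive with probability $p\in(1/2,1)$, then a spectral gap at the origin is possible if and only if $p>(2+\sqrt2)/4$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

The eigenvalues of a large real symmetric matrix with independent entries follow Wigner's semi-circle law. Other laws appear when some entries are required to be equal. Toeplitz and Hankel matrices have limits with unbounded support \cite{BDJ,HM}, palindromic Toeplitz matrices give the Gaussian \cite{MMS}, and block circulant matrices give a family of measures tending to the semi-circle \cite{KKMSX}. See \cite{BS,Me,SMTW} for more examples. These works start from a structure and compute its limit. In their 2010 ICM paper, Bose, Hazra and Saha \cite{BHS} raise the question of what the possible limits are.

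The general theory usually assumes Property B, which says that the number of times a variable occurs in a row is bounded. The limit is then symmetric and sub-Gaussian \cite{BS}. Beckwith, Luo, Miller, Shen and Triantafillou \cite{BLMST} work with a much larger class. They allow $o(N)$ repetitions per row, and assume only that the spectral measures converge to some measure $\mu$. They then multiply the entries by independent signs, each positive with probability $p$. Their main theorem gives the semi-circle when $p=1/2$, and says for $p>1/2$ that the signed limit has bounded support exactly when $\mu$ does. To know how much more can be said in this generality, one has to know which $\mu$ can occur. That is the subject of this paper.

We fix the following notation.

\begin{itemize}
\item Patterns: A pattern (or link function) of order $N$ is a symmetric map $L$ from $\{1,\dots,N\}^2$ to a set of labels. We write $K(L)$ for the number of labels used. The \emph{multiplicity} $\Delta(L)$ is the largest number of times that a label occurs in one row. Note that $K(L)\Delta(L)\ge N$.

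\item Structured ensembles: An \emph{input law} is a probability distribution $\fp$ with mean 0, variance 1 and all moments finite. It is \emph{even} if it is invariant under $x\mapsto -x$. A sequence of patterns $L_N$ of order $N$ gives the ensemble $A_N=(b_{L_N(i,j)})$, where the $b_\alpha$ are independent with law $\fp$. The matrices of different orders may be coupled in any way.

\item Rescaled spectral measure: For a Hermitian matrix $X$ of order $N$,
\be \wmu_X \ = \ \frac1N\sum_{i=1}^N\delta_{\lambda_i(X)/\sqrt N}. \ee

\item Limits: Let $\dist(\mu,\nu)$ be the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over 1-Lipschitz $f:\R\to[0,1]$. This metric is convex, is bounded by 1, and induces weak convergence. A non-random probability measure $\mu$ is the \emph{limit} of an ensemble if $\dist(\wmu_{A_N},\mu)\to0$ in probability. We do not require moments to converge (see Remark \ref{rek:moments}).

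\item Signed limits: Let $\mathcal E_N$ be a symmetric matrix independent of $A_N$, whose entries on and above the diagonal are independent and equal $1$ with probability $p$ and $-1$ otherwise. The \emph{signed limit} is the limit for the entrywise products $A_N\circ\mathcal E_N$.
\end{itemize}

\begin{defi}
We let $\cS$ denote the set of symmetric probability measures $\mu$ on $\R$ with $\int x^2\,d\mu\le1$.
\end{defi}

The closest earlier result we know of concerns a single target measure. Bose asked whether $O(N)$ variables force the limit to have unbounded support, and Banerjee and Talukdar \cite{BT} answered this by obtaining the semi-circle from $N$ variables. Each entry in their model is a normalized sum of two variables, chosen by random permutations. There are also related results for other models. Han and Song \cite{HS} characterize the limits of a class of non-Hermitian matrices with independent entries and adjustable variances, and Forey, Fres\'an, Kowalski and Wigderson \cite{FFKW} use exponential sums to obtain an uncountable family of limiting spectra of graphs. In our setting there are no coefficients to adjust, as a pattern can only declare entries to be equal.

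\subsection{Results}

Our main result is that equalities among the entries suffice to produce any measure in $\cS$.

\begin{thm}\label{thm:main}
Let $\kappa(N)$ and $\omega(N)$ be positive functions such that $\kappa(N)$, $\omega(N)$ and $\kappa(N)\omega(N)/N$ all tend to infinity. For every $\mu\in\cS$ there are patterns $L_N$, with
\be K(L_N)\ \le\ \kappa(N) \quad\text{and}\quad \Delta(L_N)\ \le\ \omega(N) \ee
for all large $N$, whose ensemble has limit $\mu$ for every input law. If $\omega(N)\le N^{1-\delta}$ for some $\delta>0$ and all large $N$, the convergence is almost sure.
\end{thm}

For example, the two-point measure $\frac12(\delta_{-1}+\delta_1)$, a centered Cantor measure, and a symmetric measure of variance 1 with infinite fourth moment are all limits of structured ensembles with Gaussian entries. Each can be obtained with at most $\log\log N$ repetitions per row. Alternatively, each can be obtained with at most $\log\log N$ variables in the whole matrix and $o(N)$ repetitions per row. Since $K\Delta\ge N$, the condition on $\kappa\omega$ is optimal up to an arbitrarily slowly growing factor.

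The next theorem gives the converse, and shows where the answer changes.

\begin{thm}\label{thm:classification}
Fix an input law $\fp$. Let $\cL(\omega)$ be the set of limits of ensembles with $\Delta(L_N)\le\omega(N)$ for all large $N$.
\begin{enumerate}
\item If $\omega(N)\to\infty$, and either $\fp$ is even or $\omega(N)=o(\sqrt N)$, then $\cL(\omega)=\cS$.
\item If $\omega(N)$ does not tend to infinity, then every measure in $\cL(\omega)$ has fourth moment at least 2, so $\cL(\omega)\ne\cS$. Nevertheless, the limits of ensembles with $\sup_N\Delta(L_N)<\infty$ form a dense subset of $\cS$.
\item If $\fp$ is not even, then $\cL(c\sqrt N)$ contains a non-symmetric measure for every $c>0$.
\end{enumerate}
\end{thm}

\begin{rek}\label{rek:moments}
The main theorem of \cite{BLMST} assumes convergence of the spectral measures, as we do, while the definitions and proofs there use convergence of the average moments. The two notions differ when the multiplicity is unbounded. The average fourth moment is always at least $2-1/N$ (Lemma \ref{lem:moments}), so Theorem \ref{thm:main} would be false for convergence of moments. For bounded multiplicity the moments do converge, and so the density statement in Theorem \ref{thm:classification} holds for both notions.
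\end{rek}

We now return to the signed ensembles. Call an ensemble \emph{admissible} if it has a limit and $\Delta(L_N)=o(N)$. Put
\be \theta\ =\ 2p-1,\qquad \tau\ =\ 1-\theta^2. \ee
Let $\mu_p$ be the free convolution of the dilation of $\mu$ by $\theta$ with the semi-circle $\sigma_\tau$ of variance $\tau$. For $p\in(1/2,1)$ this measure has a continuous density \cite{Bi}.

\begin{thm}\label{thm:signed}
Fix an even input law and $p\in(1/2,1)$. The signed limits of admissible ensembles are exactly the measures $\mu_p$ with $\mu\in\cS$. Moreover, the following hold.
\begin{enumerate}
\item The set of values of their densities at the origin is the interval
\be\label{eq:interval} \left[\frac{\sqrt{\max(1-2\theta^2,\,0)}}{\pi\tau},\ \frac1{\pi\sqrt\tau}\right]. \ee
Some signed limit vanishes on a neighborhood of the origin if and only if $p>(2+\sqrt2)/4$.
\item If the unsigned limit is supported in $[-\rho,\rho]$ with $\rho\ge1$, then the signed limit is supported in $[-\rho_p,\rho_p]$, where
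\be\label{eq:edge} \rho_p\ =\ \min_{u>\theta\rho}\left(u+\frac\tau u+\frac{\tau\theta^2}{u(u^2-\theta^2\rho^2)}\right). \ee
For each $\rho\ge1$, some admissible ensemble attains this bound.
\item Some signed limit has a support with infinitely many components, and has infinite absolute moments of every order greater than 2.
\end{enumerate}
\end{thm}

We do not claim the appearance of free convolution as new. Bo\.zejko and Bo\.zejko \cite{BB} showed that weighting a pairing by its number of crossed pairs, which is the weighting found in \cite{BLMST}, corresponds to free convolution with a semi-circle. The matrix statement we need follows routinely from Pastur's theorem \cite{Pa}. The point of Theorem \ref{thm:signed} is that every $\mu_p$ occurs, so that the bounds cannot be improved.

We collect some preliminaries in \S\ref{sec:prelim} and build the patterns in \S\ref{sec:construct}. The central step is Lemma \ref{lem:gauss}, which removes minus signs from a pattern while keeping almost all of its spectrum. We prove Theorems \ref{thm:main} and \ref{thm:classification} in \S\ref{sec:limit}, and Theorem \ref{thm:signed} in \S\ref{sec:signed}.

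\section{Spectral Preliminaries}\label{sec:prelim}

Implied constants may depend on the input law, and we set $M=\max(3,\E b_\alpha^4)$. We write $\|X\|$ for the operator norm and $\|X\|_2$ for the Hilbert--Schmidt norm.

We use three standard facts about real symmetric matrices $X,Y$ of order $N$ (see for example \cite{AGZ}). First, the Hoffman--Wielandt inequality gives
\be\label{eq:HW} \left|\int f\,d\wmu_X-\int f\,d\wmu_Y\right|\ \le\ \frac{\|X-Y\|_2}N \ee
for 1-Lipschitz $f$. Second, the distribution functions of $\wmu_X$ and $\wmu_Y$ differ by at most ${\rm rank}(X-Y)/N$. Third, $X\mapsto\int f\,d\wmu_X$ is convex when $f$ is.

\begin{lem}\label{lem:pad}
Let $A$ be the random matrix of a pattern of order $N$, and let $A^0$ be its upper left corner of order $\beta N$. Then $\E\dist(\wmu_A,\wmu_{A^0})\le3\sqrt{1-\beta}$.
\end{lem}

\begin{proof}
Let $Y=\beta^{-1/2}A^0\oplus0$, of order $N$. Then $\wmu_Y=\beta\wmu_{A^0}+(1-\beta)\delta_0$ is within $1-\beta$ of $\wmu_{A^0}$. Also
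\be N^{-2}\,\E\|A-Y\|_2^2\ =\ \beta(1-\sqrt\beta)^2+1-\beta^2\ \le\ 3(1-\beta), \ee
and the claim follows from \eqref{eq:HW}.
\end{proof}

The next lemma is the usual count of degrees of freedom, as in \cite{BS,HM}.

\begin{lem}\label{lem:moments}
For any pattern of order $N$ and multiplicity $\Delta$,
\be \E\int x^2\,d\wmu_A=1,\qquad \E\int x^4\,d\wmu_A\ge2-\frac1N,\qquad \E\int x^{2j}\,d\wmu_A=O_j(\Delta^{2j}). \ee
\end{lem}

\begin{proof}
The average $2j$\textsuperscript{th} moment is $N^{-j-1}\sum\E(a_{i_1i_2}\cdots a_{i_{2j}i_1})$, which gives the first claim. A term vanishes unless each of its labels occurs at least twice. For $j=2$ all terms are thus non-negative, and the $2N^3-N^2$ terms with $i_1=i_3$ or $i_2=i_4$ are at least 1. For general $j$, fix which factors share a label and choose the indices in order. There are at most $N$ choices for $i_1$ and for each of the at most $j$ steps with a new label, and at most $\Delta$ choices for every other step.
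\end{proof}

For $\Im z>0$, let $R=(X/\sqrt N-z)^{-1}$, and let $\Phi(X)=N^{-1}\Tr R$ be the Stieltjes transform of $\wmu_X$. Its derivatives in a real symmetric direction $P$ satisfy
\be\label{eq:derivs} \partial_P^2\Phi\ =\ \frac2{N^2}\Tr(R^2PRP),\qquad |\partial_P^3\Phi|\ =\ \frac{6\,|\Tr(R^2PRPRP)|}{N^{5/2}}\ \le\ \frac{6\,\|P\|\,\|P\|_2^2}{N^{5/2}(\Im z)^4}. \ee

\begin{lem}\label{lem:necessary}
Suppose an ensemble has limit $\mu$, and either $\fp$ is even or $\Delta(L_N)=o(\sqrt N)$. Then $\mu\in\cS$.
\end{lem}

\begin{proof}
Lemma \ref{lem:moments} and Fatou's lemma give $\int x^2\,d\mu\le1$. If $\fp$ is even then $A_N$ and $-A_N$ have the same distribution, so $\mu$ is symmetric.

In the other case we use Lindeberg's replacement method, as in \cite{Ch}. Write $A_N=\sum_\alpha b_\alpha P_\alpha$, where $P_\alpha$ is the indicator matrix of the label $\alpha$. Then $\|P_\alpha\|\le\Delta$ and $\sum_\alpha\|P_\alpha\|_2^2=N^2$. Replace $b_\alpha$ by $-b_\alpha$ one label at a time, and expand $\Phi$ about $b_\alpha=0$. The terms of order at most two have the same expectation before and after the replacement. By \eqref{eq:derivs},
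\be \E\Phi(A_N)-\E\Phi(-A_N)\ =\ O_z(\Delta/\sqrt N)\ =\ o(1). \ee
Thus $\mu$ and its reflection have the same Stieltjes transform.
\end{proof}

We also need two facts from number theory. For a prime $q\equiv1\pmod4$, let $\eta$ be the Legendre symbol and let $\psi(x)=e^{2\pi ix/q}$. Note that $\eta(-1)=1$. Gauss's formula states that $\sum_{x\in\F_q}\psi(cx^2)=\eta(c)\sqrt q$ for $c\ne0$. Completing the square in each coordinate, we find for odd $d$, $s\in\F_q^d$ and $c\ne0$ that
\be\label{eq:gauss} \sum_{\xi\in\F_q^d}\psi(s\cdot\xi+c\,\xi\cdot\xi)\ =\ \eta(c)\,q^{d/2}\,\psi\left(-\frac{s\cdot s}{4c}\right). \ee
The second fact is that all sufficiently large Paley graphs contain every graph on $n$ vertices as an induced subgraph \cite{BEH,BoT}. We use it in the following form.

\begin{lem}[\cite{BEH,BoT}]\label{lem:paley}
For every $n$ there is a prime $q=q(n)\equiv1\pmod4$ with the following property. Given any signs $\varepsilon_{vw}=\varepsilon_{wv}$, where $1\le v,w\le n$ and $v\ne w$, there are distinct $y_1,\dots,y_n\in\F_q$ with $\eta(y_v-y_w)=\varepsilon_{vw}$ for all $v\ne w$.
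\end{lem}

\section{Constructing the Patterns}\label{sec:construct}

We first solve an easier problem, in which minus signs and zeros are allowed.

\begin{defi}[Template]
A \textbf{template} in the variables $g=(g_1,\dots,g_r)$ is a symmetric matrix $S(g)$ with zero diagonal and with entries in $\{0,\pm g_1,\dots,\pm g_r\}$.
\end{defi}

\subsection{Templates with Prescribed Spectrum}

To obtain a measure such as $\frac12(\delta_{-1}+\delta_1)$, the eigenvalues must hardly depend on the variables. We arrange for each squared eigenvalue to be proportional to a sum of $g_a^2$'s, so that the law of large numbers applies. The ingredients are familiar from design theory: anticommuting signed permutation matrices \cite{GS}, and rank one matrices formed from the columns of a Hadamard matrix \cite{GoS,Kh}.

\begin{lem}\label{lem:template}
Let $k\ge2$ be a power of 2, and set $r=k^3$ and $n=2^rk^6$. For any map $\ell:\{1,\dots,r\}\to\{1,\dots,k\}$ there is a template $S(g)$ of order $n$ such that, for all $g\in\R^r$,
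\be\label{eq:templatespec} \wmu_{S(g)}\ =\ \frac1k\delta_0+\left(1-\frac1k\right)\frac1{2k}\sum_{j=1}^k\left(\delta_{\lambda_j}+\delta_{-\lambda_j}\right),\qquad \lambda_j\ =\ \frac1k\Big(\sum_{\ell(a)=j}g_a^2\Big)^{1/2}. \ee
\end{lem}

\begin{proof}
We use three families of matrices.
\begin{itemize}
\item Let $T_1,\dots,T_r$ be the permutation matrices of the translations of $(\Z/2\Z)^{\log_2r}$. They are symmetric and commute, and their sum is the all-ones matrix.

\item For $1\le a\le r$, let $\Gamma_a$ be the Jordan--Wigner matrix
\be \Gamma_a\ =\ \begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-a)}. \ee
These are symmetric signed permutation matrices, with $\Gamma_a^2=I$ and $\Gamma_a\Gamma_{a'}=-\Gamma_{a'}\Gamma_a$ for $a\ne a'$. Let $F$ be a Hadamard matrix of order $2^r$. All entries of $\Gamma_aF$ are $\pm1$.

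\item Let $f_1,\dots,f_k$ be the columns of a Hadamard matrix of order $k$. The $\Pi_j=f_jf_j^T/k$ are mutually orthogonal projections of rank one.
\end{itemize}
Define a matrix of order $h=r2^rk$ by
\be B(g)\ =\ \sum_{a=1}^rg_a\,T_a\otimes(\Gamma_aF)\otimes\left(f_{\ell(a)}f_{\ell(a)}^T\right). \ee
The supports of the $T_a$ are disjoint, so each entry of $B$ is $\pm g_a$ for some $a$. When we expand $BB^T$, the terms $(a,a')$ and $(a',a)$ cancel for $a\ne a'$, as their first and third factors agree and their second factors are opposite. Therefore
\be BB^T\ =\ 2^rk^2\sum_{a=1}^rg_a^2\,I\otimes I\otimes\Pi_{\ell(a)}\ =\ h\sum_{j=1}^k\lambda_j^2\,I\otimes I\otimes\Pi_j, \ee
and the singular values of $B/\sqrt h$ are $\lambda_1,\dots,\lambda_k$, each repeated $h/k$ times.

It remains to make the matrix symmetric. With $e_1,\dots,e_k$ the standard basis of $\R^k$, set
\be S(g)\ =\ \sum_{1\le i<j\le k}\left(e_ie_j^T\otimes f_jf_i^T\otimes B(g)\ +\ e_je_i^T\otimes f_if_j^T\otimes B(g)^T\right). \ee
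This is a template of order $k^2h=n$. The vectors $\phi_{ij}=e_i\otimes f_j/\sqrt k$ form an orthonormal basis of $\R^{k^2}$, and $e_ie_j^T\otimes f_jf_i^T=k\,\phi_{ij}\phi_{ji}^T$. In this basis $S/\sqrt n$ is the direct sum of a zero matrix of order $kh$ and $\binom k2$ copies of
\be \frac1{\sqrt h}\begin{pmatrix}0&B\\B^T&0\end{pmatrix}, \ee
which gives \eqref{eq:templatespec}.
\end{proof}

\begin{lem}\label{lem:approx}
For every $\mu\in\cS$, the map $\ell$ in Lemma \ref{lem:template} can be chosen, depending only on $\mu$ and $k$, so that the following holds. If $g_1,\dots,g_r$ are independent, with $1-1/k\le\E g_a^2\le1$ and $\E g_a^4\le M$, then
\be \E\dist(\wmu_{S(g)},\mu)\ \le\ 5M^{1/4}/\sqrt k. \ee
\end{lem}

\begin{proof}
Let $Q$ be the non-decreasing quantile function of $|x|$ under $\mu$, with $Q(0)=0$, and let $x_j=Q((j-1)/k)$ for $1\le j\le k$. Then $\sum_jx_j^2\le k\int_0^1Q^2\le k$. In particular $\sum_jx_j\le k$ and $x_k\le\sqrt k$, and so
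\be\label{eq:quantile} \sum_{j<k}\int_{(j-1)/k}^{j/k}|Q(u)-x_j|\,du\ \le\ \sum_{j<k}\frac{x_{j+1}-x_j}k\ \le\ \frac1{\sqrt k}. \ee
Let $\ell$ take each value $j<k$ exactly $\lfloor k^2x_j^2\rfloor$ times, and take the value $k$ elsewhere. This is possible since $k^2\sum_jx_j^2\le r$.

For $j<k$, the mean of $\lambda_j^2$ is within $k^{-2}+x_j^2/k$ of $x_j^2$, and its standard deviation is at most $\sqrt M\,x_j/k$. Using $|\lambda_j-x_j|^2\le|\lambda_j^2-x_j^2|$ and the Cauchy--Schwarz inequality, we obtain
\be\label{eq:lln} \frac1k\sum_{j<k}\E|\lambda_j-x_j|\ \le\ \left(\frac1{k^2}+\frac1k+\frac{\sqrt M}k\right)^{1/2}\ \le\ \frac{2M^{1/4}}{\sqrt k}. \ee
Now match $\pm Q(u)$ with $\pm\lambda_j$ when $(j-1)/k\le u<j/k$. The terms with $j<k$ are controlled by \eqref{eq:quantile} and \eqref{eq:lln}. The term $j=k$ and the atom $\frac1k\delta_0$ in \eqref{eq:templatespec} each add at most $1/k$ to the distance.
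\end{proof}

\subsection{Removing the Signs}

Two entries of a structured matrix are either equal or independent, so a pattern cannot contain both $g_a$ and $-g_a$. We instead replace each entry of a template by a large block that is constant along paraboloids. After a Fourier transform, this block contributes the Gauss sum \eqref{eq:gauss}. We choose the paraboloids so that the Legendre symbols are the desired signs, while the remaining phases can be removed by a diagonal change of basis.\footnote{The cancellation of the phases is an instance of the composition law in the Weil representation \cite{We}. We use nothing beyond \eqref{eq:gauss}.}

Let $m$ be odd and let $G=\F_q\times\Z/m\Z$. Its characters are $\chi_{t,u}(z,j)=\psi(tz)e^{2\pi iuj/m}$, for $(t,u)\in G$. Our labels are the pairs $(a,\pm\gamma)$, where $0\le a\le r$, $\gamma\in G$, and $\pm\gamma$ denotes the set $\{\gamma,-\gamma\}$. Given real values $b_{a,\pm\gamma}$, define
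\be \widehat b_a(\zeta)\ =\ \frac1{\sqrt{qm}}\sum_{\gamma\in G}b_{a,\pm\gamma}\,\chi_\zeta(\gamma),\qquad \widehat b(\zeta)\ =\ \left(\widehat b_0(\zeta),\dots,\widehat b_r(\zeta)\right) \ee
for $\zeta\in G$. These numbers are real.

\begin{lem}\label{lem:gauss}
Let $S(g)$ be a template of order $n$ in $r$ variables, let $q=q(n)$, and let $d$ and $m$ be odd positive integers. There is a pattern $L$ of order $N_0=nq^{d+1}m$, with
\be \Delta(L)\ \le\ 2nq^d\qquad\text{and}\qquad K(L)\ \le\ (r+1)qm, \ee
such that for all values of the labels its matrix $A$ satisfies the unitary equivalence
\be\label{eq:blocks} \frac A{\sqrt{N_0}}\ \cong\ \bigoplus_{s\in\F_q^d}\ \bigoplus_{(t,u)\in G}H_{s,t}\big(\widehat b(t,u)\big). \ee
Here the $H_{s,t}$ are linear maps from $\R^{r+1}$ to the $n\times n$ Hermitian matrices, and do not depend on $m$. If $s\ne0$ and $t\ne0$, then
\be\label{eq:goodblocks} H_{s,t}(g_0,\dots,g_r)\ \cong\ \eta(t)\,S(g_1,\dots,g_r)/\sqrt n. \ee
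\end{lem}

\begin{proof}
Write the non-zero entries of the template as $S_{vw}=\varepsilon_{vw}g_{a(v,w)}$. For the zero entries, which include the diagonal, set $a(v,w)=0$ and $\varepsilon_{vw}=1$. Choose $y_1,\dots,y_n$ by Lemma \ref{lem:paley}, and let
\be c_{vw}\ =\ \begin{cases}(y_v-y_w)^{-1}&\text{if }a(v,w)\ne0\\0&\text{otherwise.}\end{cases} \ee
We index the rows and columns by triples $(v,x,\gamma)\in\{1,\dots,n\}\times\F_q^d\times G$, and define
\be\label{eq:pattern} L\big((v,x,\gamma),(w,x',\gamma')\big)\ =\ \Big(a(v,w),\ \pm\big[\gamma'-\gamma-\big(c_{vw}\,(x'-x)\cdot(x'-x),\,0\big)\big]\Big). \ee
As $c_{wv}=-c_{vw}$, exchanging the row and the column negates the expression in square brackets. Thus $L$ is symmetric. Once a row, a label, $w$ and $x'$ are fixed, at most two values of $\gamma'$ are possible. This gives the bound on $\Delta(L)$, and the bound on $K(L)$ is clear.

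For $s\in\F_q^d$ and $(t,u)\in G$, consider the space of vectors
\be (w,x',\gamma')\ \mapsto\ \phi_w\,\psi(s\cdot x')\,\chi_{t,u}(\gamma'),\qquad\phi\in\mathbb C^n. \ee
These spaces give an orthogonal decomposition of $\mathbb C^{N_0}$. Apply $A$ to such a vector, and substitute $x'=x+\xi$ and $\gamma'=\gamma+(c_{vw}\,\xi\cdot\xi,0)+\gamma''$. The coordinate of the result at $(v,x,\gamma)$ is
\be \psi(s\cdot x)\chi_{t,u}(\gamma)\sum_{w=1}^n\phi_w\sum_{\xi\in\F_q^d}\psi(s\cdot\xi+tc_{vw}\,\xi\cdot\xi)\sum_{\gamma''\in G}b_{a(v,w),\pm\gamma''}\,\chi_{t,u}(\gamma''). \ee
The last sum is $\sqrt{qm}\,\widehat b_{a(v,w)}(t,u)$. Hence \eqref{eq:blocks} holds with
\be H_{s,t}(g)_{vw}\ =\ \frac{g_{a(v,w)}}{\sqrt{nq^d}}\sum_{\xi\in\F_q^d}\psi(s\cdot\xi+tc_{vw}\,\xi\cdot\xi). \ee

Suppose now that $s\ne0$ and $t\ne0$. If $a(v,w)=0$, we are summing a non-trivial character, and the entry vanishes. Otherwise $\eta(c_{vw})=\varepsilon_{vw}$, and \eqref{eq:gauss} gives
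\be H_{s,t}(g)_{vw}\ =\ \frac{\eta(t)\,\varepsilon_{vw}\,g_{a(v,w)}}{\sqrt n}\ \psi\left(-\frac{(s\cdot s)(y_v-y_w)}{4t}\right). \ee
Thus $H_{s,t}(g)=\eta(t)\,DS(g_1,\dots,g_r)D^*/\sqrt n$, where $D$ is the diagonal unitary matrix with entries $\psi(-(s\cdot s)y_v/(4t))$.
\end{proof}

\begin{lem}\label{lem:fourier}
Let the $b_{a,\pm\gamma}$ be independent with law $\fp$, and let $\zeta,\zeta'\in G$ be non-zero.
\begin{enumerate}
\item The coordinates of $\widehat b(\zeta)$ are independent, with mean 0, variance $1-1/(qm)$ and fourth moment at most $M$.
\item If $m\to\infty$ with $q$ and $r$ fixed, and $\zeta'\ne\pm\zeta$, then $(\widehat b(\zeta),\widehat b(\zeta'))$ converges in law to a standard Gaussian vector in $\R^{2r+2}$. Here $\zeta$ and $\zeta'$ may vary with $m$.
\end{enumerate}
\end{lem}

\begin{proof}
Different values of $a$ involve disjoint sets of variables. As $G$ has odd order, $\gamma=-\gamma$ only for $\gamma=0$. Orthogonality of characters then gives, for all $\zeta$ and $\zeta'$,
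\be \E\,\widehat b_a(\zeta)\widehat b_a(\zeta')\ =\ \mathbf 1_{\zeta'=\zeta}+\mathbf 1_{\zeta'=-\zeta}-\frac1{qm}. \ee
Each $\widehat b_a(\zeta)$ with $\zeta\ne0$ is thus a combination $\sum c_\alpha b_\alpha$ with $\sum c_\alpha^2\le1$. Its fourth moment is $3(\sum c_\alpha^2)^2+(\E b_\alpha^4-3)\sum c_\alpha^4\le M$. Finally $|c_\alpha|\le2/\sqrt{qm}$, so the second claim follows from Lyapunov's central limit theorem.
\end{proof}

\section{Limiting Spectral Measures}\label{sec:limit}

Combining the two constructions gives the following estimate, which is uniform in $\mu$.

\begin{thm}\label{thm:finite}
For each power of two $k\ge2$ there is a constant $C_k\ge k$ with the following property. Let $\mu\in\cS$ and $C_k\le\omega\le N/C_k$. Then there is a pattern $L$ of order $N$, with $\Delta(L)\le\omega$ and $K(L)\le C_kN/\omega$, such that for every input law
\be\label{eq:finite} \E\dist(\wmu_A,\mu)\ \le\ 10M^{1/4}/\sqrt k. \ee
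\end{thm}

\begin{proof}
Take the template $S$ given by Lemmas \ref{lem:template} and \ref{lem:approx}. Let $q=q(n)$ and $C_k=6nq^2$, and note that $q\ge n>r>k$. Let $d$ be the largest odd integer with $2nq^d\le\omega$, and let $m$ be the largest odd integer with $N_0=nq^{d+1}m\le N$. The bounds on $\omega$ ensure that $d,m\ge1$, and maximality gives
\be\label{eq:sizes} q^{-d}\ <\ \frac{2nq^2}\omega,\qquad N-N_0\ <\ 2nq^{d+1}\ \le\ q\omega\ \le\ \frac Nk. \ee

Place the pattern of Lemma \ref{lem:gauss} in the upper left corner. Give each remaining position $(i,j)$ the new label $(*,\lfloor|i-j|/q^d\rfloor)$. A new label occurs at most $2q^d$ times in a row, so $\Delta(L)\le2nq^d\le\omega$. Also
\be K(L)\ \le\ nqm+\frac N{q^d}+1\ \le\ \frac{3N}{q^d}\ \le\ \frac{C_kN}\omega. \ee

Let $A^0$ be the corner of $A$ of order $N_0$. Then $\wmu_{A^0}$ is the average of the eigenvalue distributions of the blocks in \eqref{eq:blocks}. The proportion of blocks with $s=0$ or $t=0$ is at most $2/q$. By \eqref{eq:goodblocks} and the symmetry of \eqref{eq:templatespec}, every other block has eigenvalue distribution $\wmu_{S(g)}$ with $g_a=\widehat b_a(t,u)$. These variables satisfy the hypotheses of Lemma \ref{lem:approx}, by Lemma \ref{lem:fourier}. Convexity of the metric now yields
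\be \E\dist(\wmu_{A^0},\mu)\ \le\ \frac{5M^{1/4}}{\sqrt k}+\frac2q. \ee
By Lemma \ref{lem:pad} and \eqref{eq:sizes}, passing from $A^0$ to $A$ adds at most $3/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For fixed $k$, the inequalities
\be C_k\le\omega(N),\qquad C_k^2\le\min(N,\kappa(N)),\qquad C_kN\le\kappa(N)\omega(N) \ee
hold for all large $N$. Let $k=k(N)$ be the largest power of two for which they hold, so that $k(N)\to\infty$. Apply Theorem \ref{thm:finite} with $\omega=\min(\omega(N),N/C_k)$. The resulting pattern has multiplicity at most $\omega(N)$, and uses at most $\max(C_kN/\omega(N),C_k^2)\le\kappa(N)$ labels. By \eqref{eq:finite} the ensemble has limit $\mu$.

Now suppose $\omega(N)\le N^{1-\delta}$. We use Talagrand's inequality \cite{Ta}: a convex $\Lambda$-Lipschitz function of independent variables with values in $[-T,T]$ differs from its median by at least $\epsilon$ with probability at most $4\exp(-\epsilon^2/(16T^2\Lambda^2))$.

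Take $T=N^{\delta/4}$. There are at most $N^2$ labels and all moments of $\fp$ are finite, so truncating the variables at $T$ changes $A_N$ with probability $O(N^{-2})$. Let $f$ be convex and 1-Lipschitz. Each label occurs at most $N\Delta$ times in the matrix, so by \eqref{eq:HW} the convex function $(b_\alpha)\mapsto\int f\,d\wmu_{A_N}$ has $\Lambda^2\le\Delta/N\le N^{-\delta}$. Thus $T^2\Lambda^2\le N^{-\delta/2}$. By the Borel--Cantelli lemma there are constants $m_N(f)$ such that
\be \int f\,d\wmu_{A_N}-m_N(f)\ \to\ 0\qquad\text{almost surely.} \ee
The same holds for compactly supported $C^2$ functions $f$, as these are differences of convex Lipschitz functions. For such $f$, convergence in probability forces $m_N(f)\to\int f\,d\mu$. A countable dense family of these functions gives almost sure weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
(1) This is Theorem \ref{thm:main} with $\kappa(N)=N$, together with Lemma \ref{lem:necessary}.

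(2) If $\omega$ does not tend to infinity, the multiplicity is bounded along a subsequence. By Lemma \ref{lem:moments} every average even moment is bounded along it, so the average moments converge to those of the limit. The fourth moment of the limit is therefore at least 2, which excludes $\frac12(\delta_{-1}+\delta_1)$.

Limits of ensembles of bounded multiplicity lie in $\cS$ by Lemma \ref{lem:necessary}. To see that they are dense, fix $\mu\in\cS$ and $k$, and use the patterns constructed in Theorem \ref{thm:finite} with $\omega=C_k$. Now $S$, $q$ and $d$ are fixed, $N-N_0$ is bounded, and $m\to\infty$. For bounded continuous $f$, let $\varphi_{s,t}(g)=n^{-1}\Tr f(H_{s,t}(g))$. By \eqref{eq:blocks},
\be \int f\,d\wmu_{A^0}\ =\ \frac1{q^{d+1}}\sum_{s,t}\ \frac1m\sum_{u\in\Z/m\Z}\varphi_{s,t}\big(\widehat b(t,u)\big). \ee
Part (2) of Lemma \ref{lem:fourier} applies to all but $O(m)$ of the pairs $(t,u),(t,u')$. Hence each inner average has variance tending to zero, and its mean tends to $\E\varphi_{s,t}(g)$ with $g$ a standard Gaussian vector. With Lemma \ref{lem:pad}, this shows that the ensemble has a limit $\nu_k$. By \eqref{eq:finite} we have $\dist(\nu_k,\mu)\le10M^{1/4}/\sqrt k$, and we let $k\to\infty$.

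(3) We may assume $c\le1$. In this part let $q$ be the largest prime not exceeding $c\sqrt N$, so that $q/\sqrt N\to c$. Identify the first $q^2$ indices with the points of $\F_q^2$. In this corner, give the diagonal the label $*$, and label a pair of distinct points by the direction of the line joining them. Next split $\{1,\dots,N\}$ into consecutive intervals of length $q$, the last possibly shorter. Label each position outside the corner by the unordered pair of intervals containing its indices. The multiplicity is at most $q$.

The corner $A^0$ is diagonalized by the characters of $\F_q^2$. For each of the $q+1$ directions $\alpha$, there are $q-1$ non-trivial characters with kernel $\alpha$, and they have eigenvalue
\be b_*+(q-1)b_\alpha-\sum_{\alpha'\ne\alpha}b_{\alpha'}\ =\ qb_\alpha+\Big(b_*-\sum_{\alpha'}b_{\alpha'}\Big). \ee
The term in parentheses does not depend on $\alpha$ and has variance $q+2=o(N)$. The matrix $A-(A^0\oplus0)$ is constant on products of intervals, so its rank is at most $N/q+1=o(N)$. By the law of large numbers the limit is $c^2\fp_c+(1-c^2)\delta_0$, where $\fp_c$ is the dilation of $\fp$ by $c$. This measure is not symmetric.
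\end{proof}

\section{Limiting Signed Spectral Measures}\label{sec:signed}

We recall two results on the free convolution $\nu\boxplus\sigma_\tau$, where $\nu$ is any probability measure and $\tau>0$. Let $W_N$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians of variance $1+\delta_{ij}$.

\begin{itemize}
\item Pastur \cite{Pa}: If $X_N$ are non-random real symmetric matrices with $\wmu_{X_N}\to\nu$ weakly, then $\wmu_{X_N+\sqrt\tau W_N}\to\nu\boxplus\sigma_\tau$ weakly in probability. As $\|W_N\|/\sqrt N\to2$, Weyl's inequality shows that $\nu$ and $\nu\boxplus\sigma_\tau$ have a coupling in which the two variables differ by at most $2\sqrt\tau$.

\item Biane \cite{Bi}: Define
\be v(u)\ =\ \inf\left\{v\ge0:\int\frac{d\nu(x)}{(u-x)^2+v^2}\le\frac1\tau\right\},\quad \Psi(u)\ =\ u+\tau\int\frac{(u-x)\,d\nu(x)}{(u-x)^2+v(u)^2}. \ee
Then $\Psi$ is an increasing homeomorphism of $\R$, and $\nu\boxplus\sigma_\tau$ has a continuous density whose value at $\Psi(u)$ is $v(u)/(\pi\tau)$.
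\end{itemize}

We deduce the following from Pastur's theorem in Appendix \ref{sec:appendix}.

\begin{lem}\label{lem:signed}
If an admissible ensemble has limit $\mu$ and $p\in(1/2,1)$, then its signed limit is $\mu_p$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
By Theorem \ref{thm:main} and Lemma \ref{lem:necessary}, the limits of admissible ensembles are exactly the measures in $\cS$. Lemma \ref{lem:signed} then gives the first claim. Below, $\nu$ is the dilation of $\mu\in\cS$ by $\theta$.

(1) By symmetry $\Psi(0)=0$, so the density at the origin is $v(0)/(\pi\tau)$. For $v>0$, Jensen's inequality gives
\be \frac1{\theta^2+v^2}\ \le\ \int\frac{d\mu(x)}{\theta^2x^2+v^2}\ \le\ \frac1{v^2}. \ee
Hence $1-2\theta^2=\tau-\theta^2\le v(0)^2\le\tau$. For $\mu=\frac12(\delta_{-x}+\delta_x)$ we have $v(0)^2=\max(\tau-\theta^2x^2,0)$, and as $x$ runs over $[0,1]$ we obtain every value in \eqref{eq:interval}.

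The condition $p>(2+\sqrt2)/4$ is equivalent to $\theta^2>\tau$. If it holds, take $\mu=\frac12(\delta_{-1}+\delta_1)$. Then $\int(u-x)^{-2}d\nu(x)<1/\tau$ for $u$ near 0, so the density vanishes near the origin.

Conversely, suppose $\mu\in\cS$ and the density of $\mu_p$ vanishes near the origin. Then $v(u)=0$ for some $0<u<\theta$, and so $\int(u-x)^{-2}d\nu(x)\le1/\tau$. In fact this inequality holds for all $u$ in an open interval around 0. Integrating it over the interval shows that $\nu$ has no mass there. The function $u\mapsto\int(u-x)^{-2}d\nu(x)$ is therefore even and strictly convex on the interval, and its value at 0 is strictly less than $1/\tau$. By Jensen's inequality this value is at least $1/\theta^2$, so $\theta^2>\tau$.

(2) For $u>\theta\rho$, let $\varphi(u)=u+\tau\int(u-x)^{-1}d\nu(x)$. This function is convex and tends to infinity with $u$. We have $\varphi'(u)\ge0$ exactly when $v(u)=0$, and then $\Psi(u)=\varphi(u)$. Hence the density vanishes on $(\inf\varphi,\infty)$. By the symmetry of $\mu$,
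\be\label{eq:phi} \varphi(u)\ =\ u+\frac\tau u+\tau\int\frac{\theta^2x^2\,d\mu(x)}{u(u^2-\theta^2x^2)}\ \le\ u+\frac\tau u+\frac{\tau\theta^2}{u(u^2-\theta^2\rho^2)}, \ee
so $\inf\varphi\le\rho_p$. As $\mu_p$ is symmetric, this proves the bound.

Equality holds in \eqref{eq:phi} for $\mu=(1-\rho^{-2})\delta_0+\frac12\rho^{-2}(\delta_{-\rho}+\delta_\rho)$, which lies in $\cS$. For this measure $\varphi$ attains its minimum $\rho_p$ at some $u_0>\theta\rho$, and $v>0$ on $(\theta\rho,u_0)$. Thus $\Psi(u_0)=\rho_p$ belongs to the support.

(3) Let $\mu$ have mass $4^{-j}/(4j^2)$ at each of $\pm2^j$ for $j\ge1$, with the remaining mass at 0. Its variance is $\pi^2/12<1$, and its absolute moments of all orders greater than 2 are infinite. By the coupling above, the same moments of $\mu_p$ are infinite. The coupling also shows that $\mu_p$ is supported within distance $2\sqrt\tau$ of the points $0$ and $\pm\theta2^j$, and has positive mass within that distance of each. Its support therefore has infinitely many components.
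\end{proof}

\section{Concluding Remarks and Future Work}

For even input laws, the hypotheses of \cite{BLMST} impose no restriction on the weak limit other than symmetry and the bound on the variance. The sub-Gaussian tails of the classical examples come from their bounded multiplicity, and can be lost at any rate of growth of $\Delta$. Even under Property B, the only weakly closed condition satisfied by all limits is one satisfied by all of $\cS$.

Several questions remain. First, our constants are very large, as $n$ is exponential in $k^3$ and $q(n)$ is exponential in $n$. We do not know whether a multiplicity polynomial in $1/\epsilon$ is enough to come within $\epsilon$ of every measure in $\cS$. Second, we have not determined the exact set of limits for bounded multiplicity, or for an input law that is not even when $\Delta$ is of order $\sqrt N$ or larger.

Finally, our patterns change with $N$, as circulant patterns do. One could instead ask that the $A_N$ be the corners of a single infinite matrix, as in the Toeplitz case. Interlacing then imposes new conditions. For example, if about $N/2$ eigenvalues of $A_N$ are near $\sqrt N$, then a positive proportion of the eigenvalues of its corner of order $\lfloor3N/4\rfloor$ are also near $\sqrt N$. This rules out the limit $\frac12(\delta_{-1}+\delta_1)$. It would be interesting to know which measures remain possible.

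\appendix

\section{Comparison with Gaussian weights}\label{sec:appendix}

We prove Lemma \ref{lem:signed} by a standard interpolation. Write $A=A_N=(a_{ij})$, fix $z$ with $\Im z>0$, and let $\E_A$ denote expectation conditional on $A$. Given $A$, the entries of $X=A\circ\mathcal E_N-\theta A$ on and above the diagonal are independent and centered, with variance $\tau a_{ij}^2$ and absolute value at most $2|a_{ij}|$. Take $W_N$ independent of $A$ and $X$, and for $0\le s\le1$ set
\be Z_s\ =\ \theta A+\sqrt s\,X+\sqrt{(1-s)\tau}\,W_N,\qquad V_{ij}\ =\ a_{ij}^2-1-\delta_{ij}. \ee
Let $\partial_{ij}$ be the derivative with respect to the common value of the entries $(i,j)$ and $(j,i)$. We differentiate $\E_A\Phi(Z_s)$ in $s$, using Taylor's theorem in each $X_{ij}$ and Gaussian integration by parts in each entry of $W_N$. By \eqref{eq:derivs},
\be\label{eq:interp} \frac d{ds}\E_A\Phi(Z_s)\ =\ \frac\tau2\sum_{i\le j}V_{ij}\,\E_A\partial_{ij}^2\Phi(Z_s)+O_z\Big(N^{-5/2}\sum_{i,j}|a_{ij}|^3\Big). \ee
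The error term has expectation $O_z(N^{-1/2})$. For the main term, \eqref{eq:derivs} gives
\be \sum_{i\le j}V_{ij}\partial_{ij}^2\Phi\ =\ \frac2{N^2}\Big(\sum_{i,j}V_{ij}(R^2)_{ii}R_{jj}+\sum_{i,j}V_{ij}(R^2)_{ij}R_{ij}-\sum_iV_{ii}(R^2)_{ii}R_{ii}\Big). \ee
Each of the three sums is at most $N\|V\|(\Im z)^{-3}$ in absolute value. For the first this follows from the definition of the operator norm. For the other two, use $|V_{ij}|\le\|V\|$ and the Cauchy--Schwarz inequality. The main term of \eqref{eq:interp} is thus $O_z(\|V\|/N)$.

The entries $a_{ij}^2-1$ of $V+I$ are centered. A term in the expansion of $\E\Tr(V+I)^4$ therefore vanishes unless the label of its first factor occurs in another factor. There are at most $3\Delta N^3$ such terms, so
\be \E\|V+I\|^4\ \le\ \E\Tr(V+I)^4\ =\ O(\Delta N^3)\ =\ o(N^4). \ee
Integrating \eqref{eq:interp}, we find that $\E_A\Phi(Z_1)-\E_A\Phi(Z_0)\to0$ in probability.

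We have $Z_0=\theta A+\sqrt\tau\,W_N$. Applying Pastur's theorem along subsequences on which $\wmu_A\to\mu$ almost surely, we see that $\E_A\Phi(Z_0)$ converges in probability to the Stieltjes transform of $\mu_p$. Finally, $Z_1=A\circ\mathcal E_N$. Resampling the signs in positions $(i,j)$ with $j\ge i$, for one fixed $i$, changes $Z_1$ by a matrix of rank at most 2, and so changes $\Phi(Z_1)$ by $O_z(1/N)$. By the Efron--Stein inequality the conditional variance of $\Phi(Z_1)$ is $O_z(1/N)$. Hence $\Phi(Z_1)$ converges in probability to the Stieltjes transform of $\mu_p$ for every $z$, which proves the lemma.

\end{document}
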